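# Crema: Collaborative Test-Time Adaptation at the Minimax Rate with a Constant-Size Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based test-time adaptation lets federated clients improve a zero-shot classifier from unlabeled streams. Bao et al. analyzed their algorithm Latte in a model where two classes are uniform on unit balls in $\mathbb R^d$. With $M$ in-distribution samples in total, their error bound is a limiting error plus $O(M^{-1/(d+1)})$, or $O(M^{-1/2})$ when that limit is zero. However, the limit can exceed the Bayes error, and the bound requires exponentially many samples in $d$. We determine the optimal rate in this model. Our algorithm, Crema, stores a constant number of vectors per client, reads each sample once, and communicates $O(\log M)$ times. It converges to the Bayes error at rate $O(M^{-2})$, and at rate $O(M^{-(d+1)})$ when the classes are separable. These bounds start at a sample size linear in $d$ and allow any number of out-of-distribution clients. We also prove a lower bound that matches up to an absolute constant factor in the sample size, even for centralized algorithms that see every label.

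## 1 Introduction

Vision-language models such as CLIP [2] classify images without task-specific training, but lose accuracy under domain shift. Memory-based test-time adaptation (TTA) recovers part of this loss by caching past test embeddings [3]. In a federated system, each client sees few samples. It should therefore borrow from in-distribution (ID) clients without being misled by out-of-distribution (OOD) ones.

Bao et al. [1] proposed Latte for this purpose. Their main result, Theorem 4.3 of [1], concerns two classes that are uniform on unit balls. With $n_{\rm ID}$ ID clients, $N$ samples per client and memory size $k$, it states that, for large $N$ and with probability $1-\delta$,
$$\epsilon_{\rm post}\le \epsilon_{\rm asym}+O\left(\left(\frac{k+\log(1/\delta)}{M}\right)^{1/(d+1)}\right),\qquad M=n_{\rm ID}N .$$
Here $\epsilon_{\rm asym}$ is the limiting error of Latte. The exponent improves to $1/2$ when $\epsilon_{\rm asym}=0$.

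Both the limit and the slow rate come from selecting memory entries by entropy. The selected samples gather at one pole of each ball. That pole is determined by the zero-shot classifier, and little probability mass lies near it.

We propose Crema, whose memory summarizes a thin shell around the *entire* boundary of each ball. The shell narrows as the estimate improves, which in turn reduces the variance of the next update. Our contributions are as follows.

- **Faster rates.** Under the distributional assumptions of [1], Crema replaces $\epsilon_{\rm asym}$ by the Bayes error, the exponent $1/(d+1)$ by $2$, and the exponent $1/2$ by $d+1$. Two samples per client suffice if the total $M$ is large enough.
- **Optimality.** We prove a matching lower bound in $M$, $d$, $\delta$ and the class separation. Labels, unlimited memory and unlimited communication save at most a constant factor in the sample size.
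- **Closer OOD clients.** When each client has enough samples, the distance $4$ that [1] requires between ID and OOD centers can be reduced to order $1/N$. This order in $N$ is necessary.

## 2 Related Works

**Theory of test-time adaptation.** AdaNPC [4] and BoostAdapter [5] analyze memories through nearest-neighbor bounds. Recent work studies recovery from shifts in a stream [6] and the identifiability of adaptation from unlabeled data [7]. The closest work is [1], whose model and client structure we adopt. We know of no later improvement of its theorem.

**Learning mixtures without labels.** Frei et al. [8] show that self-training from a sufficiently good classifier reaches excess error $\varepsilon$ with $\widetilde O(d/\varepsilon^2)$ samples in a class of mixtures. Tian et al. [9] obtain minimax rates for multi-task Gaussian mixtures with a fraction of outlier tasks. Convergence to the Bayes error without labels is thus known in related models. These results do not give a rate faster than $1/M$.

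**Non-regular estimation.** It is classical that a jump in a density permits location estimation at rate $1/M$ [10]. General estimators for non-regular models are also available, given pooled data and unrestricted computation [11]. Our contribution is a rate with sharp dependence on dimension and confidence, attained in one pass over an unlabeled, overlapping mixture.

Our refinement step is related to the smoothed one-step estimator of Gupta et al. [12]. Their high-dimensional theorem treats a single translated distribution and needs a smoothing radius of order at least $M^{-1/4}$, whereas our shells shrink to width $1/M$. We also use a redescending score in the sense of Hampel [13], one step of Lloyd's algorithm [14], and the methods of Le Cam and Fano [15].

## 3 Method

As in [1], we fix a target client among $n$ clients, each of which sees $N$ samples. Crema has three components:

1. Each client keeps running sums of a few statistics (Subsection 3.2).
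2. The server admits relevant clients and averages their sums in rounds (Subsection 3.3).
3. The averages update two prototypes, which define the prediction (Subsection 3.4).

The pseudo-code is in Appendix A. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.1 Preliminaries

An embedding with label $y\in\{0,1\}$ is uniform on the unit ball $B(\mu_y)\subset\mathbb R^d$, where $d\ge2$. The zero-shot classifier is linear with unit weight vector $w$. We write
$$\nu=\frac{\mu_0+\mu_1}2,\qquad \mu=\frac{\mu_1-\mu_0}2,\qquad r=\|\mu\|,\qquad \rho=\frac{\langle\mu,w\rangle}r .$$
The algorithm is given $w$ and $\delta\in(0,1)$, but not $r$, $\rho$ or the identities of the ID clients. We also put
$$\ell=d+\log(1/\delta),\qquad r_*=\min\{r,d^{-1/2}\},\qquad \lambda(t)=\max\{1,1/(t\sqrt d)\}.$$

### 3.2 Construct Local Memory

Given a reference point $v$ and a width $h>0$, a client evaluates statistics $F,W\in\mathbb R^d$ and $S\in\mathbb R$ on each embedding $x$. If $x$ is uniform on $B(v+a)$, their means approximate $a$, $\langle a,w\rangle a$ and $\|a\|^2$, respectively.

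**Wide memory ($dh>1$).** We use ordinary moments:
$$F=x-v,\qquad S=\|x-v\|^2-\frac d{d+2},\qquad W=\langle x-v,w\rangle(x-v)-\frac w{d+2}.$$

**Shell memory ($dh\le1$).** Let $q=(\|x-v\|^2-1)/2$ and
$$G(t)=\begin{cases}t,&|t|\le h,\\ \operatorname{sign}(t)\,(2h-|t|)_+,&|t|>h.\end{cases}$$
With $J=2G(q)G'(q)(x-v)(x-v)^\top+G(q)^2I$, we set
$$F=G'(q)(x-v),\qquad S=\operatorname{tr}J,\qquad W=\tfrac12\big((d+2)Jw-Sw\big).$$
These statistics vanish outside the shell $|q|\le2h$. The weight $G'$ equals $+1$ in the middle of the shell and $-1$ on its two sides. The negative weights nearly cancel the contribution of another ball that crosses the shell, so no pseudo-labels are needed.

Each statistic takes $O(d)$ operations, since $J$ need not be formed. The client stores only running sums.

### 3.3 Communication among Clients

**Admission.** The target client is always admitted, and it shares its first embedding $x_0$. Another client is admitted if one of its first $\lfloor N/2\rfloor$ embeddings lies within distance $2$ of $x_0$. The remaining samples of the admitted clients form a stream of length $L$, in an order independent of their values. These samples stay on their clients.

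**Rounds.** Each round has a *cost* $A\ge1$ and uses the next
$$m=\big\lceil\sqrt{A\ell L}\,\big\rceil \tag{1}$$
samples of the stream. Each participating client uploads at most two vectors and two scalars. A bar denotes an average over the $m$ samples.

### 3.4 Adaptation with Aggregated Memories

There are three kinds of rounds. The absolute constants $C_0,C_1,K_0,\kappa$ are fixed in Appendix B.3.

**Probe$(v,D,\eta)$.** Let $K=\sqrt{C_0/\eta}$ and $h=KD/\sqrt d$. At cost $K^8\lambda(D)$, return
$$\hat\nu=v+\bar F,\qquad \hat r=\big(\bar S-\|\bar F\|^2\big)_+^{1/2},\qquad \hat z=\bar W-\langle\bar F,w\rangle\bar F .$$

**Lloyd$(v_0,v_1)$.** At cost $C_1$, replace each prototype by the mean of the samples nearest to it, if there are any.

**Refine$(v_0,v_1,t)$.** Let $h=K_0t/\sqrt d$. At cost $C_1\lambda(t)$, replace each $v_y$ by $v_y+2\bar F$, where $F$ has reference point $v_y$.

Probe rounds locate and separate the two classes. A Lloyd round follows if the classes are far apart. Each Refine round then halves the bound $t$ on the prototype error. The final prediction is
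$$\hat y=1\{\langle v_1-v_0,x\rangle>0\}. \tag{2}$$

## 4 Theoretical Analysis

We first treat one client, then multiple clients, and then lower bounds. Appendix B contains the formal assumptions and all proofs.

**Setting and assumptions.** Following [1], the labels are balanced, the ID centers are $\pm\mu$, and $\rho>0$. Every OOD center is at distance more than $4$ from both ID centers.

Let $U$ be uniform on $B(0)$, and define
$$Q(s)=\Pr(U_1>s),\qquad \Psi(t)=Q\Big(\sqrt{(r^2-t^2)_+}\Big).$$
The function $\Psi$ is nondecreasing, and $\Psi(0)=Q(r)$ is the Bayes error $\epsilon_{\rm Bayes}$. We write $\epsilon_{\rm post}$ for the error of the adapted classifier on a fresh sample of the target client.

The limiting error computed in [1] is $\epsilon_{\rm asym}=Q(\langle\mu,\mu+w\rangle/\|\mu+w\|)$. It is strictly larger than $\epsilon_{\rm Bayes}$ whenever $r\le1$ and $\rho<1$. The guarantees below therefore require a change of algorithm.

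**Theorem 4.1 (Single client generalization).** *Run Crema on the $N$ samples of one client. If $N\ge C\rho^{-4}\lambda(r)\ell$, then with probability at least $1-\delta$,*
$$\max_y\|v_y-\mu_y\|\le\frac{C\ell}{\sqrt d\,N},\qquad \epsilon_{\rm post}\le\Psi\Big(\frac{C\ell}{\sqrt d\,N}\Big).$$

Our main result shows that all ID samples count toward this bound.

**Theorem 4.2 (Multiple clients generalization).** *Let $N\ge2$, let the number of OOD clients be arbitrary, and put*
$$M=n_{\rm ID}N,\qquad \Delta=\frac{d+\log(1/\delta)}{\sqrt d\,M}.$$
*If $M\ge C\rho^{-4}\lambda(r)\ell$, then with probability at least $1-\delta$, Crema uses $O(\log M)$ rounds and*
$$\epsilon_{\rm post}\le\Psi(C\Delta).$$
*In particular,*
$$\epsilon_{\rm post}\le\epsilon_{\rm Bayes}+\frac{C}{r\sqrt d}\left(\frac{d+\log(1/\delta)}{n_{\rm ID}N}\right)^{2}.$$
*If $r\ge1$, which holds whenever $\epsilon_{\rm asym}=0$, then on the same event*
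$$\epsilon_{\rm post}\le\sqrt d\left(\frac{C\,(d+\log(1/\delta))}{\sqrt d\;n_{\rm ID}N}\right)^{d+1},$$
*and $\epsilon_{\rm post}=0$ if $r^2\ge1+(C\Delta)^2$.*

For fixed $r,\rho,\delta$, the sample requirement is $O(d)$. By comparison, the appendix of [1] requires a polar angle below $\pi/12$, which forces more than $6^{d+1}$ samples.

**Theorem 4.3 (Minimax lower bound).** *Fix $d\ge2$, $r>0$, a unit vector $w$, $M\ge1$ and $\delta\le1/4$. Consider any possibly randomized algorithm that knows $r$ and $w$, receives $M$ labeled ID samples, and outputs an arbitrary classifier. There is a $\mu$ with $\|\mu\|=r$ and $\rho\ge1/2$ for which, with probability greater than $\delta$,*
$$\epsilon_{\rm post}\ge\Psi\big(c\min\{\Delta,r_*\}\big).$$

The sample requirement of Theorem 4.2 implies $\Delta\le r_*$. Over the instances with $\rho\ge1/2$, the two bounds thus differ only by an absolute constant factor in $M$. For fixed $d,r,\delta$, the optimal excess error is $\Theta(M^{-2})$ if $r<1$, is $\Theta(M^{-(d+1)})$ if $r=1$, and is eventually zero if $r>1$.

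Finally, we allow OOD clients to overlap with the target.

**Theorem 4.4 (Nearby OOD clients).** *Let $\ell_n=d+\log(n/\delta)$.*

*(a) Suppose $N\ge C\rho^{-4}\lambda(r)\ell_n$. With the admission rule of Appendix B.5, Theorem 4.2 remains valid if the centers $\mu_0',\mu_1'$ of each OOD client satisfy only*
$$\max_y\|\mu'_y-\mu_y\|>\frac{C\ell_n}{\sqrt d\,N}.$$

*(b) Let $t=\min\{1/(4\sqrt dN),\,r_*/2\}$. For every $n_{\rm ID}$ and every algorithm, there is an instance with $n_{\rm ID}-1$ OOD clients, each satisfying $\|\mu_y'-\mu_y\|=2t$, on which $\epsilon_{\rm post}\ge\Psi(t)$ with probability greater than $1/4$.*

**Remark 4.5 (Unknown midpoint).** Only the prediction rule (2) uses the normalization $\nu=0$. If $\nu$ is unknown, one can predict the nearest prototype instead. For fixed $d$ and $r$, this gives excess error $O(\Delta^2)$ when $r<1$ and error $O(\Delta^{(d+1)/2})$ when $r\ge1$. Both rates of [1] are therefore improved without knowing the origin.

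## 5 Conclusion

We determined the minimax rate of collaborative TTA in the model of [1] and attained it with a constant number of vectors per client. The fast rates rely on the uniform distribution and the known radius specified by that model. We make no empirical claim about real embeddings. The factor $\rho^{-4}$, which appears only in the sample requirement, has not been optimized.

# Appendix

## A Details of Proposed Method

Put $\gamma=(\kappa^2/1120)^2$. Every call below is one round, with the sample size given by (1).

**Algorithm 1 (Crema on a stream of length $L$).**

1. **Start.** Run Probe$(0,\infty,1/100)$, which uses the wide memory and $\lambda(\infty)=1$. Set $v=\hat\nu$ and $D=2(\hat r+d^{-1/2})$.
2. **Zoom.** Run Probe$(v,D,1/100)$. If $\hat r\le D/4$, set $(v,D)\leftarrow(\hat\nu,D/2)$ and repeat this step.
3. **Split.** For $\theta=1,\frac12,\frac14,\dots$, run Probe$(v,D,\gamma\theta)$ until $\|\hat z\|\ge\theta D^2$. Set $v_y=\hat\nu+(2y-1)\hat r\,\hat z/\|\hat z\|$.
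4. **Recenter.** If $D\sqrt d\ge560/\kappa$, run Lloyd$(v_0,v_1)$. In either case, set $t=\kappa\min\{D,d^{-1/2}\}$.
5. **Refine.** Repeatedly run Refine$(v_0,v_1,t)$ and set $t\leftarrow t/2$.

The algorithm stops when the next round needs more samples than remain. It returns $(v_0,v_1,t)$ if Step 4 has been completed. Otherwise it returns nothing, and the zero-shot classifier is kept.

## B Proofs

### B.1 Assumptions

**Assumption B.1 (Data distribution).** All samples are independent. On each client, $y$ is uniform on $\{0,1\}$, and the embedding is uniform on the unit ball around that client's center for class $y$. The $n_{\rm ID}$ ID clients, including the target, have centers $\mu_y=(2y-1)\mu$.

**Assumption B.2 (Initial classifier).** The centers of each client satisfy $\langle\mu_1-\mu_0,w\rangle>0$.

**Assumption B.3 (OOD clients).** The centers of each OOD client satisfy $\|\mu'_{y'}-\mu_y\|>4$ for all $y,y'$.

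**Remark.** These are the assumptions of [1], without its condition on the bias of the initial classifier. Theorem 4.4 drops Assumption B.3.

### B.2 Preliminaries

Below, $u$ is uniform on the unit sphere, $e$ and $e'$ are unit vectors, and $V_d$ is the volume of $B(0)$. We use the standard identities
$$\mathbb E\,uu^\top=\frac Id,\qquad \mathbb E\,UU^\top=\frac I{d+2},\qquad \mathbb E\langle a,u\rangle^2uu^\top=\frac{\|a\|^2I+2aa^\top}{d(d+2)},$$
and the moment bounds
$$\|\langle U,e\rangle\|_{L^j}\le\|\langle u,e\rangle\|_{L^j}\le C\sqrt{j/d},\qquad \big\|1-\|U\|^2\big\|_{L^j}\le Cj/d. \tag{3}$$
The last bound follows from $\Pr(1-\|U\|^2>s)=(1-s)_+^{d/2}\le\exp(-ds/2)$.

The density of $u_1$ is at most $C\sqrt d$ for $d\ge3$, and it is the arcsine density for $d=2$. Hence, for every interval $\mathcal I$,
$$\Pr(u_1\in\mathcal I)\le C\big(\sqrt d\,|\mathcal I|\big)^{1/2}. \tag{4}$$
The density of $U_1$ is $f(s)=f(0)(1-s^2)_+^{(d-1)/2}$, where $f(0)\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$.

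**Lemma B.4 (From prototypes to error).** *Let $0\le t<r$. If $\max_y\|v_y-\mu_y\|\le t$, then rule (2) has error at most $\Psi(t)$. Moreover,*
$$\frac{f(r)\,t^2}{2r}\le\Psi(t)-\Psi(0)\le\frac{\sqrt d\,t^2}{2r}\,(1-r^2+t^2)_+^{(d-1)/2}. \tag{5}$$
*If $r=1$, then also $\Psi(t)\ge f(0)\,t^{d+1}/(d+1)$.*

*Proof.* The vector $\hat\mu=(v_1-v_0)/2$ is within $t$ of $\mu$. Thus $\langle\mu,\hat\mu\rangle>0$, and $\mu$ is within $t$ of the line spanned by $e=\hat\mu/\|\hat\mu\|$. It follows that $\langle\mu,e\rangle\ge\sqrt{r^2-t^2}$. The error of (2) is $Q(\langle\mu,e\rangle)\le\Psi(t)$.

For (5), integrate the nonincreasing function $f$ over $[\sqrt{r^2-t^2},r]$. The length of this interval lies between $t^2/(2r)$ and $t^2/r$. If $r=1$, a substitution gives $\Psi(t)=f(0)\int_0^t s^d(1-s^2)^{-1/2}\,\mathrm ds$. ∎

We say that a random scalar or vector $Z$ has *type $(p,\sigma)$* if $\mathbb E|\langle Z,e\rangle|^j\le p\,j!\,\sigma^j$ for all unit $e$ and all integers $j\ge2$. For example, the bounds $\|\langle Z,e\rangle\|_{L^j}\le\sigma j$ imply type $(1,C\sigma)$.

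**Lemma B.5 (Concentration).** *Let $\bar Z$ be the average of $m$ independent copies of a variable of type $(p,\sigma)$ in dimension at most $d$. If $A\ge1/p$ and $m\ge Ad$, then*
$$\Pr\Big(\|\bar Z-\mathbb EZ\|>16\sigma\sqrt{p/A}\Big)\le\tfrac1{10}\exp(-m/A).$$

*Proof.* Under the moment condition, Bernstein's inequality [16, Theorem 2.10] states that
$$\langle\bar Z-\mathbb EZ,e\rangle\le2\sigma\sqrt{ps/m}+\sigma s/m$$
with probability at least $1-\exp(-s)$. Take $s=4m/A$, so that the right side is at most $8\sigma\sqrt{p/A}$. Apply this on a $1/2$-net of the sphere with at most $5^d$ points. The norm is at most twice the maximum over the net, and $5^d\exp(-3d)\le1/10$ for $d\ge2$. ∎

### B.3 Analysis of One Round

In this subsection, the data come from the balanced mixture with arbitrary centers $\mu_0,\mu_1$. For $K\ge1$ and $D>0$, put
$$H=KD,\qquad h=H/\sqrt d,\qquad p=\min\{1,dh\}.$$

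**Lemma B.6 (Means of the memory).** *Let $x$ be uniform on $B(v+a)$.*

*(a) If $\|a\|\le D$, then*
$$\|\mathbb EF-a\|\le\frac{CD}{K^2},\qquad \big|\mathbb ES-\|a\|^2\big|+\big\|\mathbb EW-\langle a,w\rangle a\big\|\le\frac{CD^2}{K^2}.$$

*(b) If $dh\le1$, then $\|\mathbb EF\|\le CH(H/\|a\|)^{1/4}$ for every $a\ne0$.*

*Proof.* The wide statistics are exactly unbiased, so assume $dh\le1$. Equivalently, $dK^2D^2\le1$.

For a Lipschitz function $\Phi$, the divergence theorem gives $\mathbb E\nabla\Phi(x)=d\,\mathbb E[\Phi(v+a+u)\,u]$. At the point $v+a+u$, the value of $q$ is
$$T=\langle a,u\rangle+\|a\|^2/2 .$$
Taking $\Phi=G(q)$, and then $\Phi=G(q)^2\langle x-v,e\rangle$, we obtain
$$\mathbb EF=d\,\mathbb E[G(T)u],\qquad \mathbb EJ=d\,\mathbb E\big[G(T)^2u(a+u)^\top\big]. \tag{6}$$

(a) If $G(T)$ is replaced by $T$, the right sides of (6) become
$$a\qquad\text{and}\qquad\frac{\|a\|^2I+2aa^\top}{d+2}+\|a\|^2aa^\top+\frac{\|a\|^4}4I .$$
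We bound the errors caused by this replacement. The value $G(T)$ lies between $0$ and $T$, and equals $T$ when $|T|\le h$. Therefore $|G(T)^j-T^j|\le|T|^{j+2}/h^2$ for $j=1,2$.

Since $D\le d^{-1/2}$, (3) gives $\|T\|_{L^8}\le CD/\sqrt d$ and $\|\langle a+u,e'\rangle\|_{L^4}\le C/\sqrt d$. We test against unit vectors and apply Hölder's inequality. The two errors, in Euclidean and operator norm respectively, are at most
$$\frac{Cd}{h^2}\Big(\frac D{\sqrt d}\Big)^3\frac1{\sqrt d}=\frac{CD}{K^2},\qquad \frac{Cd}{h^2}\Big(\frac D{\sqrt d}\Big)^4\frac1d=\frac{CD^2}{dK^2}.$$
This proves the bound for $F$. Also $\|a\|^4\le D^2/(dK^2)$, so
$$\Big\|\mathbb EJ-\frac{\|a\|^2I+2aa^\top}{d+2}\Big\|_{\rm op}\le\frac{CD^2}{dK^2}.$$
Taking the trace gives the bound for $S$. The bound for $W$ then follows from its definition.

(b) We have $|G(T)|\le h\,1\{|T|\le2h\}$. By (6) and Cauchy–Schwarz, $\|\mathbb EF\|\le H\Pr(|T|\le2h)^{1/2}$. The event confines $\langle a/\|a\|,u\rangle$ to an interval of length $4h/\|a\|$. Now apply (4). ∎

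**Lemma B.7 (Fluctuations of the memory).** *Suppose that $dh\le1$, or that $\max_y\|\mu_y-v\|\le D$. Under the mixture, $F$ has type $(p,CH/p)$, and $S$ and $W$ have type $(p,CH^2/p)$.*

*Proof.* If $dh>1$, then $p=1$ and $H\ge\max\{D,d^{-1/2}\}$. Condition on the label and write $x-v=a+U$, with $\|a\|\le D$. By (3), $\|\langle x-v,e\rangle\|_{L^j}\le CH\sqrt j$. This settles $F$ and, by Cauchy–Schwarz, also $W$. For $S$, apply (3) to
$$S=\|a\|^2+2\langle a,U\rangle-(1-\|U\|^2)+\frac2{d+2}.$$

If $dh\le1$, then $p=dh$. The volume of the shell $|q|\le2h$, divided by $V_d$, is
$$\int_{-\min\{2h,1/2\}}^{2h}d\,(1+2q)^{d/2-1}\,\mathrm dq\le4dh\exp(2dh)\le30p .$$
The mixture density is at most $1/V_d$. Hence each absolute moment of a statistic is at most $30p$ times the same moment under the uniform law on the shell. Under that law, $x-v=Ru$ with $R\le\sqrt3$. Using $|G|\le h$, $|G'|\le1$ and $dh\le1$, we get
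$$|\langle F,e\rangle|\le\sqrt3\,|\langle u,e\rangle|,\qquad |S|\le7h,\qquad |\langle W,e\rangle|\le Ch\big(1+d\,|\langle u,w\rangle\langle u,e\rangle|\big).$$
By (3), $F$ has type $(p,C/\sqrt d)$, while $S$ and $W$ have type $(p,Ch)$. Finally, $1/\sqrt d=H/p$ and $h=H^2/p$. ∎

We say that a round of cost $A$ *ensures* a conclusion if, on any $m\ge Ad$ fresh samples, the conclusion fails with probability at most $\exp(-m/A)$.

**Lemma B.8 (Probe).** *There is an absolute constant $C_0\ge1$ such that, if $\max_y\|\mu_y-v\|\le D$ and $0<\eta\le1$, then Probe$(v,D,\eta)$ ensures*
$$\|\hat\nu-\nu\|\le\eta D,\qquad|\hat r-r|\le\sqrt\eta\,D,\qquad\|\hat z-\langle\mu,w\rangle\mu\|\le\eta D^2 .$$

*Proof.* The cost satisfies $A=K^8\lambda(D)\ge K^8/p$. By Lemmas B.5 and B.7, with the required probability, $\bar F$ is within $CH/K^4$ of its mean, and $\bar S$ and $\bar W$ are within $CH^2/K^4$ of theirs.

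Put $b=\nu-v$, so that $\|b\|\le D$. Apply Lemma B.6(a) with $a=b\pm\mu$ and average the two results. This gives $\|\bar F-b\|\le CD/K^2$ and
$$\big|\bar S-\|b\|^2-r^2\big|+\big\|\bar W-\langle b,w\rangle b-\langle\mu,w\rangle\mu\big\|\le CD^2/K^2 .$$
Replacing $b$ by $\bar F$ changes the left side by at most $CD^2/K^2$. Since $K^2=C_0/\eta$ and $|\hat r-r|^2\le|\hat r^2-r^2|$, a large enough $C_0$ gives the claim. ∎

**Lemma B.9 (Refine and Lloyd).** *There are absolute constants $K_0,C_1\ge1$ and $0<\kappa\le1/14$ with the following properties.*

*(a) If $\max_y\|v_y-\mu_y\|\le t\le7\kappa r_*$, then Refine ensures that both new prototypes are within $t/2$ of their centers.*

*(b) If $\max_y\|v_y-\mu_y\|\le r/10$ and $r\sqrt d\ge80/\kappa$, then Lloyd ensures that both new prototypes are within $\kappa/\sqrt d$ of their centers.*

*Proof.* (a) We require $7\kappa K_0\le1$. Then the shell memory is used, $p=K_0t\sqrt d$, and $A=C_1/(t\sqrt d)\ge1/p$.

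With reference point $v_y$, the vector $2\mathbb EF$ is the sum of the means of $F$ over the two balls. Apply Lemma B.6(a) to $B(\mu_y)$, with $D=t$ and $K=K_0$. Apply Lemma B.6(b) to the other ball, whose center is at distance at least $2r-t\ge r$ from $v_y$. Lemmas B.5 and B.7 bound the sampling error by $C\sqrt{p/(dA)}$. With the required probability, for both $y$,
$$\|v_y+2\bar F-\mu_y\|\le Ct\Big(K_0^{-2}+K_0(7\kappa K_0)^{1/4}+\sqrt{K_0/C_1}\Big).$$
Choose $K_0$ large, then $\kappa$ small, and then $C_1$ large, so that each term contributes at most $t/6$.

(b) Write $x=\mu_y+U$. Let $\tilde y$ be the index of the nearest prototype, and let $e$ be the direction of $v_1-v_0$. Each center lies on its own side of the bisector of the prototypes, at distance at least $0.8r$ from it. Thus $\tilde y\ne y$ implies the event $E=\{|\langle U,e\rangle|\ge r/2\}$, and $\Pr(E)\le4/(dr^2)\le1/8$.

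For $i\in\{0,1\}$, put $Z_i=(x-\mu_i)1\{\tilde y=i\}$. On $E$ we have $2r\le4|\langle U,e\rangle|$, so
$$\big|\langle Z_i-U1\{y=i\},e'\rangle\big|\le\big(|\langle U,e'\rangle|+4|\langle U,e\rangle|\big)1_E .$$
By (3), $Z_i$ has type $(1,C/\sqrt d)$. Since $U1\{y=i\}$ has mean zero, Cauchy–Schwarz gives $\|\mathbb EZ_i\|\le10/(dr)$. Also $\Pr(\tilde y=i)\ge3/8$.

Apply Lemma B.5 to $Z_i$ and to $1\{\tilde y=i\}$. For large $C_1$, with the required probability, each prototype receives at least a quarter of the samples. Its new error is then at most
$$4\|\bar Z_i\|\le\frac{40}{dr}+\frac C{\sqrt{C_1d}}\le\frac\kappa{\sqrt d}.$$
Increasing $C_1$ for this purpose preserves (a). ∎

### B.4 Non-Asymptotic Analysis on Single Client

**Proposition B.10.** *Run Algorithm 1 on $L$ independent samples from the balanced mixture with any centers satisfying $\rho>0$. There is an absolute constant $C_*$ such that, with probability at least $1-\delta/7$, both statements below hold.*

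*(a) Any output satisfies $\max_y\|v_y-\mu_y\|\le t\le r_*/2$.*

*(b) If $L\ge C_*\rho^{-4}\lambda(r)\ell$, then an output is returned after $O(\log L)$ rounds, and $t\le C_*\ell/(\sqrt dL)$.*

*Proof.* We first show that each round meets the hypothesis of its lemma, provided that all earlier rounds met their conclusions.

*Start.* With the wide memory, $\hat\nu$ is the empirical mean, and $\hat r$ and $\hat z$ are functions of the empirical covariance. They do not depend on $v$ or $D$. Step 1 therefore coincides with Probe$(\nu,D_0,1/100)$, where $D_0=r+d^{-1/2}$. Lemma B.8 gives $1.8D_0\le D\le2.2D_0$ and $\|\mu_y-v\|\le r+D_0/100$. In particular,
$$\max_y\|\mu_y-v\|\le D. \tag{7}$$

*Zoom.* If $\hat r\le D/4$, then $r\le0.35D$ and $\|\mu_y-\hat\nu\|\le0.36D$. So (7) is preserved, and it implies $D\ge r$ throughout. If $\hat r>D/4$, then $r>0.15D$. Thus Step 2 ends with $r\le D\le7r$.

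*Split.* The vector $z=\langle\mu,w\rangle\mu$ is a positive multiple of $\mu$, and $\|z\|=\rho r^2\ge\rho D^2/49$. If a round does not end the loop, then $\|z\|<(1+\gamma)\theta D^2$, so $\theta>\rho/50$. Hence every round in this step has $\theta\ge\rho/100$.

In the round that ends the loop,
$$\Big\|\frac{\hat z}{\|\hat z\|}-\frac\mu r\Big\|\le\frac{2\|\hat z-z\|}{\|\hat z\|}\le2\gamma .$$
Consequently,
$$\|v_y-\mu_y\|\le\gamma D+\sqrt\gamma D+2\gamma r\le2\sqrt\gamma D=\kappa^2D/560\le r/10 .$$

*Recenter and Refine.* If $D\sqrt d<560/\kappa$, then $\kappa^2D/560\le\kappa\min\{D,d^{-1/2}\}$. Otherwise $r\sqrt d\ge80/\kappa$, and Lemma B.9(b) applies. In both cases, Step 4 ends with $\max_y\|v_y-\mu_y\|\le t\le7\kappa r_*$. Lemma B.9(a) preserves this property. Hence (a) holds if no round fails.

*Failure probability.* Consider an executed round and put $\xi=\sqrt{L/(A\ell)}$. From (1) and $m\le L$, we get $\xi\ge1$, $m/A\ge\ell\xi\ge d$ and $m/L\ge1/\xi$. Given the past, the samples of this round are fresh. Its conditional probability of being the first round to fail is therefore at most
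$$\exp(-\ell\xi)\le\delta\exp(-2\xi)\le\frac\delta{7\xi}\le\frac{\delta m}{7L}.$$
Each sample size is determined by the past, and the sizes sum to at most $L$. Summing over rounds and taking expectations bounds the failure probability by $\delta/7$.

*Sample count.* Suppose no round fails. Since $\max\{r,d^{-1/2}\}\ge D_0/2$, at most three Zoom rounds have $D\ge d^{-1/2}$. The costs of the later Zoom rounds double successively and are at most $C\lambda(r)$. The Split costs grow by a factor of $16$ and are at most $C\rho^{-4}\lambda(r)$. The Refine costs double.

Summing (1) over these geometric sequences gives an absolute constant $C_2$ such that:

- Steps 1–4 request at most $C_2\rho^{-2}\sqrt{\lambda(r)\ell L}$ samples.
- The Refine rounds up to and including scale $t$ request at most $C_2\sqrt{\lambda(t)\ell L}$ samples.

Set $C_*=4C_2^2$. Under the hypothesis of (b), the first count is at most $L/2$, so Step 4 is completed. At the returned scale $t$, the next round is unaffordable, so the second count exceeds $L/2$. Since $\lambda(t)=1/(t\sqrt d)$, this gives $t<C_*\ell/(\sqrt dL)$.

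Finally, all executed rounds have costs in $[1,L/\ell]$, so these geometric sequences have $O(\log L)$ terms. ∎

*Proof of Theorem 4.1.* Apply Proposition B.10 with $L=N$, and then Lemma B.4. ∎

### B.5 Non-Asymptotic Analysis on Multiple Clients

**Lemma B.11 (Admission).** *Under Assumption B.3, no OOD client is admitted. If $N\ge2$, then $L\ge M/8$ with probability at least $1-2^{-M/36}$.*

*Proof.* Every OOD embedding is at distance more than $4-1-1=2$ from $x_0$. Every ID embedding with the same label as $x_0$ is within distance $2$ of it.

Condition on $x_0$ and its label. The ID clients are then rejected independently, each with probability at most $\beta=2^{-\lfloor N/2\rfloor}$. Let $n_{\rm rej}$ be the number rejected. Markov's inequality applied to $\beta^{-n_{\rm rej}}$ gives
$$\Pr\big(n_{\rm rej}\ge\tfrac34n_{\rm ID}\big)\le\big((2-\beta)\beta^{3/4}\big)^{n_{\rm ID}}\le\beta^{\,n_{\rm ID}/12}\le2^{-M/36}.$$
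Here we used $\lfloor N/2\rfloor\ge N/3$ and $2-\beta\le\beta^{-2/3}$, which holds for $\beta=1/2$ and for $\beta\le1/4$. Each admitted client contributes at least $N/2$ samples. ∎

*Proof of Theorem 4.2.* The sample requirement gives $2^{-M/36}\le\delta/2$. Condition on the samples used for admission, and suppose $L\ge M/8$. The stream is independent of those samples and consists of ID samples only. By Proposition B.10, with conditional probability at least $1-\delta/7$, there are $O(\log M)$ rounds and the prototype error is at most $t\le8C_*\Delta$.

For a large enough constant in the sample requirement, $8C_*\Delta<r$. Lemma B.4 gives $\epsilon_{\rm post}\le\Psi(8C_*\Delta)$. The three explicit bounds follow from (5), whose last factor is at most $1$ in general, at most $t^{d-1}$ if $r\ge1$, and zero if $r^2\ge1+t^2$. Finally, $\epsilon_{\rm asym}=0$ forces $Q(r)=0$, that is, $r\ge1$. ∎

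*Proof of Theorem 4.4(a).* We use the following admission rule. Each client runs Algorithm 1 locally on its first $\lfloor N/2\rfloor$ samples, with $\delta/n$ in place of $\delta$. Put $\tau=C_*\ell_n/(\sqrt d\lfloor N/2\rfloor)$. A client is admitted if it returns an output with $t\le\tau$ and each of its prototypes is within $2\tau$ of the corresponding prototype of the target.

With probability at least $1-\delta/7$, the conclusions of Proposition B.10 hold on all $n$ clients. Every ID client then returns prototypes with error at most $t\le\tau$, so it is admitted. By part (a) of the proposition, any admitted client has $\max_y\|\mu_y'-\mu_y\|\le4\tau$. This excludes all OOD clients.

The remaining samples form an independent ID stream with $L\ge M/2$. The proof of Theorem 4.2 now applies. ∎

*Proof of Remark 4.5.* Admission and Proposition B.10 do not use $\nu=0$. With $e$ as in Lemma B.4, the nearest-prototype rule has error $\frac12[Q(\alpha-b)+Q(\alpha+b)]$, where
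$$\alpha=\langle\mu,e\rangle\in\big[\sqrt{r^2-t^2},\,r\big],\qquad b=\Big\langle\frac{v_0+v_1}2-\nu,\,e\Big\rangle\in[-t,t].$$
If $r<1$, then $Q$ is smooth near $r$, and the terms linear in $b$ cancel. The error is thus $Q(r)+O(t^2)$. If $r\ge1$, it is at most $Q(1-2t)\le\sqrt d\,(4t)^{(d+1)/2}$. ∎

### B.6 Lower Bounds

Let $P_a$ be the uniform law on $B(a)$, and let $\epsilon_\mu(g)$ be the error of a classifier $g$ when the centers are $\pm\mu$. A labeled sample is equivalent to the pair $(y,(2y-1)x)$. Its entries are independent, and the second has law $P_\mu$. We may therefore assume that the algorithm observes independent samples from $P_\mu$.

Two unit balls whose centers are $2t$ apart intersect in a fraction $2Q(t)$ of their volume. Hence, for $m\ge1$,
$$\int\min\{\mathrm dP_a^{\otimes m},\mathrm dP_b^{\otimes m}\}=\big(2Q(\|a-b\|/2)\big)^m. \tag{8}$$
This overlap is a lower bound on the sum of the two error probabilities of any test between these laws.

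**Lemma B.12 (No classifier fits two instances).** *If $\|\mu\|=\|\mu'\|=r$, then every classifier $g$ satisfies*
$$\epsilon_\mu(g)+\epsilon_{\mu'}(g)\ge2\Psi(\|\mu-\mu'\|/2).$$

*Proof.* Twice the left side equals
$$\big[P_\mu(g=0)+P_{-\mu'}(g=1)\big]+\big[P_{\mu'}(g=0)+P_{-\mu}(g=1)\big].$$
By (8), each bracket is at least $2Q(\|\mu+\mu'\|/2)$. The parallelogram identity gives $\|\mu+\mu'\|^2/4=r^2-\|\mu-\mu'\|^2/4$. ∎

Distinct laws $P_a$ have infinite Kullback–Leibler divergence from one another. We therefore compare them with a ball whose boundary has been softened.

**Lemma B.13 (A common reference law).** *If $0<R\le1/(2\sqrt d)$, there is a law $\Pi$ such that $\mathrm{KL}(P_a\|\Pi)\le4\sqrt dR$ for all $\|a\|\le R$.*

*Proof.* Put $h=R/\sqrt d$, so that $dh\le1/2$, and let $q(x)=(\|x\|^2-1)/2$. Let $\Pi$ have density $\exp(-q(x)_+/h)/(ZV_d)$. The normalizing constant satisfies
$$Z=1+\int_0^\infty d\,(1+2q)^{d/2-1}\exp(-q/h)\,\mathrm dq\le1+\frac{dh}{1-dh}\le1+2\sqrt dR .$$

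Write $u=U/\|U\|$. The variable $-q(U)$ is nonnegative, is independent of $u$, and has density at most $d$. Since $q(a+U)\le q(U)+|\langle a,u\rangle|+R^2/2$, we have
$$\mathbb E\,q(a+U)_+\le\frac d2\,\mathbb E\big(|\langle a,u\rangle|+R^2/2\big)^2\le R^2+\frac{dR^4}4\le2R^2 .$$
Thus $\mathrm{KL}(P_a\|\Pi)=\log Z+\mathbb E\,q(a+U)_+/h\le4\sqrt dR$. ∎

*Proof of Theorem 4.3.* For $z\perp w$ with $\|z\|\le r/2$, define
$$\mu(z)=\sqrt{r^2-\|z\|^2}\;w+z .$$
This instance has norm $r$ and $\rho\ge1/2$, and $\|\mu(z)-rw\|\le2\|z\|$. Let $g$ be the output of the algorithm.

*Dependence on $\delta$.* Put $t=\min\{\log(1/\delta)/(5\sqrt dM),\,r_*/2\}$ and $\mu^\pm=\mu(\pm te)$, for a unit vector $e\perp w$. Since $\sqrt d\,t\le1/2$,
$$2Q(t)\ge1-\sqrt d\,t\ge\exp(-2\sqrt d\,t). \tag{9}$$
By (8), the overlap of the two sample laws is at least $\delta^{2/5}>2\delta$. By Lemma B.12, the two events $\{\epsilon_{\mu^\pm}(g)<\Psi(t)\}$ are disjoint. On one of the two instances, the error is therefore at least $\Psi(t)$ with probability greater than $\delta$.

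*Dependence on $d$.* Put $R=\min\{\sqrt d/(32M),\,r_*/2\}$. By volume comparison, the ball of radius $R/2$ in $w^\perp$ contains an $R/16$-separated set $\mathcal Z$ with $|\mathcal Z|\ge8^{d-1}$. By Lemma B.12, the events
$$E_z=\{\epsilon_{\mu(z)}(g)<\Psi(R/32)\},\qquad z\in\mathcal Z,$$
are pairwise disjoint. All the points $\mu(z)$ lie within $R$ of $rw$. Let $\Pi$ be the law of Lemma B.13, translated by $rw$. Fano's inequality gives
$$\frac1{|\mathcal Z|}\sum_z\Pr\nolimits_{\mu(z)}(E_z)\le\frac{M\max_z\mathrm{KL}(P_{\mu(z)}\|\Pi)+\log2}{\log|\mathcal Z|}\le\frac{d/8+\log2}{(d-1)\log8}<\frac12 .$$
On some instance, the error is therefore at least $\Psi(R/32)$ with probability greater than $1/2$.

Since $\max\{t,R/32\}\ge c\min\{\Delta,r_*\}$, one of the two constructions proves the theorem. ∎

*Proof of Theorem 4.4(b).* Let $\mu^\pm=\mu(\pm te)$, now with $t$ as in the statement. Give $n_{\rm ID}-1$ clients the parameter $\mu^+$, and another $n_{\rm ID}-1$ clients the parameter $\mu^-$. Give the target one of these two parameters. Either choice produces $n_{\rm ID}$ ID clients and the stated separation.

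The two instances differ only in the law of the target's $N$ samples. By (8) and (9), their overlap is at least $\exp(-1/2)>1/2$. By Lemma B.12, the events $\{\epsilon_{\mu^\pm}(g)<\Psi(t)\}$ are disjoint. Hence, on one of the instances, $\epsilon_{\rm post}\ge\Psi(t)$ with probability greater than $1/4$. ∎
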